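\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rinf}{\overline{\mathbb R}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathrm D_\phi}
\newcommand{\Bs}{$\mathrm B_\phi$-smooth}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator*{\argmin}{arg\,min}

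\title{On the universality of Bregman proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composition of Euclidean proximal mappings of convex functions is nonexpansive, a fact on which much of the theory of splitting methods rests. We determine what becomes of this fact when the squared norm is replaced by a Legendre kernel on $\R^n$, $n\ge2$, that is not globally Lipschitz. Unless the kernel is quadratic, \emph{every} map defined on a finite subset of the interior of its domain, with values in that interior, is a composition of Bregman proximal mappings of convex functions. No inequality between finitely many points and their images can therefore replace nonexpansiveness. If the domain of the kernel is not the whole space, \emph{two} proximal mappings suffice for data in general position, and four for all data. We characterize the kernels for which such a bound exists. None of this requires second derivatives. One constraint does survive composition: in dual coordinates, orientation is preserved and volume does not increase. For the Boltzmann--Shannon, Burg, and similar entropies we prove that a smooth embedding of a ball is a uniform limit of compositions of proximal steps, or of mirror steps on convex relatively smooth functions, if and only if it meets this constraint.

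\medskip\noindent
\textbf{AMS subject classifications.} 47H09, 49J52, 49J53, 26B25, 90C25.
\end{abstract}

\tableofcontents

\section{Introduction}

The Euclidean \emph{proximal mapping} of a proper, lower semicontinuous (lsc), convex function is firmly nonexpansive. By the Baillon--Haddad theorem \cite{BH}, so is the \emph{gradient step} $x\mapsto x-\nabla f(x)$ on a convex function with $1$-Lipschitz gradient. These properties are useful because they pass to compositions. A product of such operators is averaged, and its iterates converge as soon as it has a fixed point, however unrelated the functions are to one another \cite[Chap.~4 and 5]{BC}.

Both operators have counterparts relative to a Legendre kernel $\phi\colon\R^n\to\Rinf$. With $\X:=\dom\phi$, $\Y:=\interior\dom\phi$, and the \emph{Bregman distance}
\[
\D(z,x):=\phi(z)-\phi(x)-\ip{\nabla\phi(x)}{z-x},\qquad z\in\X,\ x\in\Y,
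\]
these are the \emph{(left) Bregman proximal mapping} and the \emph{mirror step}
\begin{equation}\label{eq:ops}
P_f(x):=\argmin_{z\in\X}\{f(z)+\D(z,x)\},
\qquad
M_f(x):=\nabla\phi^*\bigl(\nabla\phi(x)-\nabla f(x)\bigr).
\end{equation}
Stepsizes are absorbed into $f$. For $M_f$, Lipschitz continuity of the gradient gives way to \emph{relative smoothness}: $f$ is \emph{\Bs} if it is differentiable on $\Y$ and $\phi-f$ is convex there \cite{BBT,LFN}.

\subsection*{Nonexpansiveness revisited}

Themelis and Wang \cite{TW} develop the theory of Bregman operators on the natural domains $\X$ and $\Y$. They express $P_f$ through a Euclidean proximal mapping, with the warning that Euclidean arguments do not come along with the formula \cite[Sec.~3.3]{TW}. In pursuit of a Bregman version of the Baillon--Haddad theorem, they also characterize relative smoothness by a cocoercivity inequality \cite[Sec.~4.3]{TW}. Their results concern one operator at a time. They lead to the question of what the Euclidean composition calculus turns into: \emph{which maps are compositions of Bregman operators of convex functions?}

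Little is known about this. Each $P_f$ obeys a two-point inequality, Bregman firm nonexpansiveness \cite{BBC}. The classes of operators for which composition rules are available are instead defined relative to fixed points, and the rules require the factors to have a fixed point in common \cite{Reich,MRS}. Alternating a left with a \emph{right} proximal mapping can be analyzed as a joint minimization \cite{BCN}, a structure that two left mappings lack. On the negative side, a single mirror step can be expansive \cite{AFKT}. The closest result that we know of is due to Vansover-Hager, Schliserman, Schlisselberg, and Koren \cite{VSSK}. They show that mirror descent can amplify an initial perturbation exponentially, both for a purpose-built kernel in $\R^3$ and for the entropy on the simplex. Such results exclude stability in a given norm. They leave room for a better metric or divergence, or for an inequality involving more than two points.

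\subsection*{Contribution}

We show that no such substitute exists, and that the natural domain governs how quickly nonexpansiveness is lost. Let $n\ge2$, and let $\phi$ be Legendre and not globally Lipschitz.

\begin{itemize}
\item If $\X\ne\R^n$, or if $\phi$ is not $1$-coercive, then any finite assignment $x_i\mapsto z_i$ in general position is realized by $P_{f_2}\circ P_{f_1}$ for two polyhedral convex functions. Four functions realize every assignment, whatever the number of points and the dimension. A simple condition on $\nabla\phi$ is necessary and sufficient for such a bound (Theorem~\ref{thm:two}).

\item If the number of factors is unrestricted, every finite assignment is realized as soon as $\phi$ is not quadratic (Theorem~\ref{thm:universal}). In particular, this holds for arbitrarily small perturbations of the squared norm.

\item For the usual separable entropies, a smooth embedding of a ball is a uniform limit of compositions of proximal steps, or of mirror steps, exactly when its Jacobian determinant in dual coordinates lies in $(0,1]$ (Theorem~\ref{thm:volume}).
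\end{itemize}

Several tools are borrowed. Lemma~\ref{lem:one} is a strict form of Rockafellar's theorem on cyclic monotonicity \cite[Thm.~24.8]{Roc}. Normalizing sublevel sets by John's theorem is Caffarelli's technique for the Monge--Amp\`ere equation \cite{Caf}. Definition~\ref{def:round} is a large-scale version of the $\delta$-monotonicity studied by Kovalev and Maldonado \cite{KM}. The generation of volume-preserving maps by shears goes back to Anders\'en \cite{And}; see \cite{Tur} for the real case. Volume in dual coordinates has been used to study learning in games \cite{CP}. Finally, interpolation of arbitrary finite data by flows is a known theme in control and deep learning \cite{CLT}. There it is obtained from Lie brackets of vector fields that can be followed in both directions, which convexity forbids here.

\subsection*{Paper organization}

Section~\ref{sec:prelim} describes what a single proximal step can do. Section~\ref{sec:two} contains the two-step theorem, and Section~\ref{sec:universal} treats all nonquadratic kernels. Section~\ref{sec:volume} turns from finite sets to balls.

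\subsection*{Notation}

We write $\Rinf:=\R\cup\{\pm\infty\}$ and $\Y^*:=\interior\dom\phi^*$, where $\phi^*$ is the Fenchel conjugate. The norm is the Euclidean one, and $\mathbb B$ is its closed unit ball. A map $T$ between subsets of $\Y$ reads $\hat T:=\nabla\phi\circ T\circ\nabla\phi^*$ in \emph{dual coordinates}. Boldface letters denote tuples, as in $\mathbf x=(x_1,\dots,x_N)\in\Y^N$.

\section{Preliminaries on Bregman proximal mappings}\label{sec:prelim}

The following assumption is in force in the whole paper.

\begin{center}
\fbox{\parbox{0.85\linewidth}{The dimension is $n\ge2$. The kernel $\phi\colon\R^n\to\Rinf$ is proper, lsc, convex, and Legendre (essentially smooth and essentially strictly convex), and $\Y^*$ is unbounded.}}
\end{center}

The last requirement only excludes kernels that are Lipschitz on all of $\R^n$. It holds if $\X\neq\R^n$, by essential smoothness. It also holds if $\phi$ is $1$-coercive, which is equivalent to $\Y^*=\R^n$.

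\begin{fact}[{\cite[Thm.~26.1 and 26.5]{Roc}}]
The conjugate $\phi^*$ is Legendre, $\dom\partial\phi=\Y$, and $\nabla\phi\colon\Y\to\Y^*$ is a strictly monotone homeomorphism with inverse $\nabla\phi^*$.
\end{fact}

\subsection{Definitions}

As in \cite{TW}, functions are defined on $\X$. Let $\Gamma$ be the set of lsc convex functions $f\colon\X\to\Rinf$ that are bounded below and finite at some point of $\Y$. We call $f$ \emph{polyhedral} if it is the maximum of finitely many affine functions, one of which is constant. Polyhedral functions belong to $\Gamma$. The next statement is standard \cite{BBC}; we include its short proof.

\begin{fact}\label{fact:prox}
For $f\in\Gamma$, the mapping $P_f\colon\Y\to\Y$ is single-valued and continuous, and
\begin{equation}\label{eq:opt}
z=P_f(x)\quad\Leftrightarrow\quad\nabla\phi(x)-\nabla\phi(z)\in\partial f(z).
\end{equation}
In particular, if $z_i=P_f(x_i)$ for $i=1,2$, then
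\begin{equation}\label{eq:firm}
\ip{\nabla\phi(z_2)-\nabla\phi(z_1)}{z_2-z_1}\le\ip{\nabla\phi(x_2)-\nabla\phi(x_1)}{z_2-z_1}.
\end{equation}
\end{fact}

\begin{proof}
Extend $h:=\phi+f$ by $\infty$ outside $\X$. It is lsc on $\R^n$ because $f$ is bounded below. The sum rule gives $\dom\partial h\subseteq\Y$ and $\partial h=\nabla\phi+\partial f$ on $\Y$. As $h^*\le\phi^*-\inf f$ is finite on $\Y^*$, its subdifferential is nonempty there, and it is a singleton by strict monotonicity of $\partial h$. Hence $P_f=\nabla h^*\circ\nabla\phi$, which gives continuity and \eqref{eq:opt}. Monotonicity of $\partial f$ gives \eqref{eq:firm}.
\end{proof}

\begin{definition}[reachability]
For $\mathbf x,\mathbf z\in\Y^N$ we write $\mathbf x\to_m\mathbf z$ if there are polyhedral $f_1,\dots,f_m$ such that, for each $i$, the map $P_{f_m}\circ\dots\circ P_{f_1}$ is identically $z_i$ on a neighborhood of $x_i$. We write $\mathbf x\rightsquigarrow\mathbf z$ if this holds for some $m$.
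\end{definition}

Clearly, $\mathbf x\to_m\mathbf y\to_l\mathbf z$ implies $\mathbf x\to_{m+l}\mathbf z$.

\subsection{Interpolation in one step}

\begin{lemma}[one-step criterion]\label{lem:one}
Let $\mathbf z\in\Y^N$, and let $A_1,\dots,A_N\subset\Y^*$ be nonempty and compact. Suppose that there are $b\in\R^n$ and $c_1,\dots,c_N\in\R$, with $c_i=c_j$ whenever $z_i=z_j$, such that
\begin{equation}\label{eq:crit}
\ip{\xi+b-\nabla\phi(z_i)}{z_j-z_i}<c_j-c_i
\qquad\text{whenever }\xi\in A_i\text{ and }z_j\ne z_i.
\end{equation}
Then there is a polyhedral $f$ such that $P_f\equiv z_i$ on a neighborhood of $\nabla\phi^*(A_i)$, for each $i$.
\end{lemma}

\begin{proof}
Replacing $c_i$ by $c_i-\ip b{z_i}$, we may take $b=0$. For fixed $i$, the vectors $\xi$ satisfying the inequalities in \eqref{eq:crit} form an open convex set. This set contains a polytope $Q_i$ with $A_i\subset\interior Q_i$. Define
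\[
f(z):=\max\Bigl\{\min_jc_j,\ \max_i\max_{\xi\in Q_i}\bigl[c_i+\ip{\xi-\nabla\phi(z_i)}{z-z_i}\bigr]\Bigr\}.
\]
This function is polyhedral and $f(z_i)=c_i$. Thus $Q_i-\nabla\phi(z_i)\subseteq\partial f(z_i)$, and \eqref{eq:opt} applies.
\end{proof}

For two points the lemma says that $(x_1,x_2)\to_1(z_1,z_2)$ whenever \eqref{eq:firm} holds strictly. It also shows that one step suffices to put data in general position, at either end.

\begin{lemma}[general position]\label{lem:generic}
The following hold:
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $w_1,\dots,w_N\in\R^n$, and let $A_i\subset\Y^*$ be nonempty compact sets with $\norm{\xi-w_i}<\norm{\xi-w_j}$ for $\xi\in A_i$ and $j\ne i$. Then Lemma~\ref{lem:one} applies to every $\mathbf z$ in some nonempty open subset of $\Y^N$. In particular, if $x_1,\dots,x_N\in\Y$ are distinct, then $\mathbf x\to_1\mathbf z$ for every $\mathbf z$ in a nonempty open set.
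\item For each $\mathbf z\in\Y^N$, the set of all $\mathbf x$ with $\mathbf x\to_1\mathbf z$ is nonempty and open.
\end{enumerate}
\end{lemma}

\begin{proof}~
\begin{itemize}
\item ``(i)'' The hypothesis reads $\ip\xi{w_j-w_i}<\frac12\norm{w_j}^2-\frac12\norm{w_i}^2$. Fix $\bar x\in\Y$ and take $z_i=\bar x+\delta w_i$, $b=\nabla\phi(\bar x)$, and $c_i=\frac\delta2\norm{w_i}^2$. Then \eqref{eq:crit} holds for small $\delta>0$, and it persists under small changes of $\mathbf z$. For the last claim take $w_i=\nabla\phi(x_i)$ and $A_i=\{w_i\}$.
\item ``(ii)'' Openness is part of the definition. For small $\delta>0$, Lemma~\ref{lem:one} applies with $A_i=\{\nabla\phi(z_i)+\delta z_i\}$, $b=0$, and $c_i=\frac\delta2\norm{z_i}^2$.\qedhere
\end{itemize}
\end{proof}

\section{Interpolation in two steps}\label{sec:two}

\subsection{Round kernels and the natural domain}

Inequality \eqref{eq:firm} controls only the component of $\nabla\phi(z_2)-\nabla\phi(z_1)$ along $z_2-z_1$. We give a name to the kernels for which this component controls the whole vector.

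\begin{definition}[round kernel]\label{def:round}
We say that $\phi$ is \emph{round} if there is $C>0$ such that
\begin{equation}\label{eq:round}
\norm{\nabla\phi(x')-\nabla\phi(x)}\le C\Bigl(1+\bigl\langle\nabla\phi(x')-\nabla\phi(x),\tfrac{x'-x}{\norm{x'-x}}\bigr\rangle\Bigr)
\qquad\forall x\ne x'\in\Y.
\end{equation}
\end{definition}

A boundary, in either the primal or the dual space, is incompatible with this property.

\begin{lemma}\label{lem:domain}
If $\phi$ is round, then $\Y=\Y^*=\R^n$.
\end{lemma}

\begin{proof}
Suppose that $\Y\neq\R^n$. Fix $\bar x\in\Y$, let $p$ be a nearest point of $\bdry\Y$, and set $\nu:=(p-\bar x)/\norm{p-\bar x}$. The open ball about $\bar x$ of radius $\norm{p-\bar x}$ lies in $\Y$, so $\nu$ is the only outer unit normal to $\Y$ at $p$. Since $n\ge2$, there is a unit vector $v$ with $0<\ip v\nu<1/C$. The points $x_t:=p-tv$ lie in that ball for all $t$ in some interval $(0,t_0]$.

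As $t\searrow0$ we have $\norm{\nabla\phi(x_t)}\to\infty$. By monotonicity, every cluster point of $\nabla\phi(x_t)/\norm{\nabla\phi(x_t)}$ is an outer normal at $p$, hence equals $\nu$. Apply \eqref{eq:round} with $x=x_{t_0}$ and $x'=x_t$, and divide by $\norm{\nabla\phi(x_t)}$. In the limit $1\le C\ip\nu v$, a contradiction.

Thus $\Y=\R^n$. Suppose that $\Y^*\ne\R^n$. The support function $\sigma$ of $\Y^*$ is the recession function of $\phi$ \cite[Thm.~13.3]{Roc}, that is, $\sigma(v)=\lim_{t\to\infty}\ip{\nabla\phi(tv)}v$. It is finite at some unit vector and, $\Y^*$ being unbounded, infinite at another. The unit sphere is connected, so there are unit vectors with $\norm{v_1-v_2}<1/C$ and $\sigma(v_1)<\infty=\sigma(v_2)$. The vectors $d_t:=\nabla\phi(tv_2)-\nabla\phi(0)$, $t>0$, are unbounded, while $\ip{d_t}{v_1}$ is bounded above. This contradicts the consequence
\[
\norm{d_t}\le C\bigl(1+\ip{d_t}{v_1}\bigr)+C\norm{v_1-v_2}\norm{d_t}
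\]
of \eqref{eq:round}.
\end{proof}

\begin{example}
By Lemma~\ref{lem:domain}, the Boltzmann--Shannon, Burg, Fermi--Dirac, and von Neumann entropies are not round. Neither are $-\log\det$, $-\sqrt{1-\norm x^2}$, and $\sum_i\exp(x_i)$.

If $\phi$ is $C^2$ on $\R^n\setminus\{0\}$ and its Hessian $H$ has condition number at most $C$, then $\norm{Hv}\le C\ip{Hv}v$ for unit vectors $v$, and integration along segments shows that $\phi$ is round. This covers $\norm x^p$ for $p>1$ and $\frac14\norm x^4+\frac12\norm x^2$.

The converse of Lemma~\ref{lem:domain} fails for $\sum_i|x_i|^p$ with $1<p\ne2$. By homogeneity, roundness would give $\norm{Hv}\norm v\le C\ip{Hv}v$ for all positive diagonal matrices $H$. In two coordinates, $H=\operatorname{diag}(1,\varepsilon^2)$ and $v=(\varepsilon,1)$ violate this for small $\varepsilon$.
\end{example}

\subsection{Thin sections and mixed coordinates}

For $\bar x\in\Y$ and $h>0$, consider the Fenchel gap and its \emph{section}
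\[
G_{\bar x}(\xi):=\phi(\bar x)+\phi^*(\xi)-\ip{\bar x}\xi\ge0,
\qquad
S(\bar x,h):=\{\xi\in\R^n: G_{\bar x}(\xi)\le h\}.
\]
The section is convex, and it is compact because $\bar x\in\Y$. Its interior contains $\nabla\phi(\bar x)$, where $G_{\bar x}$ vanishes.

\begin{lemma}[long thin sections]\label{lem:thin}
If $\phi$ is not round, then for every $\varepsilon\in(0,1)$ some section has diameter at least $1/\varepsilon$ and lies between two parallel hyperplanes at distance $4\varepsilon$.
\end{lemma}

\begin{proof}
Take $x,x'$ violating \eqref{eq:round} with $C=\varepsilon^{-2}$. Let $v$ be the unit vector along $x'-x$, and let $U>0$ be the increment of $\ip{\nabla\phi}v$ from $x$ to $x'$. Split $[x,x']$ into $\lceil U/\varepsilon\rceil\le(1+U)/\varepsilon$ segments, on each of which this increment is at most $\varepsilon$. By the triangle inequality, one of them has endpoints $x_\pm=\bar x\pm\rho v$ with $\norm{\nabla\phi(x_+)-\nabla\phi(x_-)}\ge1/\varepsilon$. With $h:=\rho\varepsilon$,
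\[
\D(\bar x,x_\pm)+\D(x_\pm,\bar x)=\ip{\nabla\phi(x_\pm)-\nabla\phi(\bar x)}{\pm\rho v}\le h.
\]
Since $G_{\bar x}(\nabla\phi(x_\pm))=\D(\bar x,x_\pm)$, both gradients $\nabla\phi(x_\pm)$ belong to $S(\bar x,h)$. For any $\xi$ in this section, the inequality $\phi^*(\xi)\ge\ip\xi{x_\pm}-\phi(x_\pm)$ gives
\[
\pm\rho\ip{\xi-\nabla\phi(\bar x)}v\le G_{\bar x}(\xi)+\D(x_\pm,\bar x)\le2\rho\varepsilon.\qedhere
\]
\end{proof}

One may prescribe some coordinates of a point together with the complementary coordinates of the gradient at that point, as in the mixed parametrization of exponential families \cite{BN}. We need this with bounds that depend on the dimension only.

\begin{lemma}[mixed coordinates]\label{lem:mixed}
Let $g\colon\R^d\times\R^{n-d}\to\Rinf$ be Legendre, with $1\le d<n$, $\min g=0$, and $\mathbb B\subseteq\{g\le1\}\subseteq n\mathbb B$. Let $s\in\R^d$ and $r\in\R^{n-d}$ satisfy $\norm s\le\frac1{4n}$ and $\norm r\le\frac12$. Then there is $w=(w',r)\in\interior\dom g$ such that
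\[
\nabla g(w)=(s,q),\qquad\norm w\le10n,\qquad\norm q\le5.
\]
\end{lemma}

\begin{proof}
Let $g(w_0)=0$, so that $\norm{w_0}\le n$. If $1\le g(w)<\infty$, then $w_0+(w-w_0)/g(w)\in\{g\le1\}$ by convexity, whence $\norm{w-w_0}\le2n\,g(w)$. It follows that $g(w)\ge\frac1{2n}\norm w-\frac32$ for all $w$.

The function $w'\mapsto g(w',r)-\ip s{w'}$ is therefore coercive and has a minimizer. Let $w=(w',r)$ be the corresponding point. Since $(0,r)\in\interior\dom g$, the sum rule provides a subgradient of $g$ at $w$ of the form $(s,q)$. By essential smoothness, $w\in\interior\dom g$ and $\nabla g(w)=(s,q)$. Moreover,
\[
\tfrac1{4n}\norm w-\tfrac32\le g(w)-\ip s{w'}\le g(0,r)\le1,
\]
so $\norm w\le10n$. Finally, if $q\ne0$, then
\[
1\ge g\bigl(0,r+\tfrac q{2\norm q}\bigr)\ge g(w)-\ip s{w'}+\tfrac12\norm q\ge\tfrac12\norm q-\tfrac32.\qedhere
\]
\end{proof}

\subsection{The two-step theorem}

\begin{theorem}[universality in a bounded number of steps]\label{thm:two}
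The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\phi$ is not round.
\item There are unit vectors $v,e\in\R^n$ such that $\mathbf x\to_2\mathbf z$ for every $N$ and all $\mathbf x,\mathbf z\in\Y^N$ satisfying
\begin{equation}\label{eq:generic}
\ip v{\nabla\phi(x_i)}\ne\ip v{\nabla\phi(x_j)}\ \text{ if }i\ne j,
\qquad
\ip e{z_i}\ne\ip e{z_j}\ \text{ if }z_i\ne z_j.
\end{equation}
\item $\mathbf x\to_4\mathbf z$ for every $N$, all distinct $x_1,\dots,x_N\in\Y$, and all $z_1,\dots,z_N\in\Y$.
\item There is $m$ such that any two distinct points of $\Y$ can be sent to any two points of $\Y$ by a composition of at most $m$ mappings $P_f$ with $f\in\Gamma$.
\end{enumerate}
All four statements hold if $\X\ne\R^n$, and also if $\phi$ is not $1$-coercive.
\end{theorem}

The idea is to route the data through a long thin section. To first order, the first step is constrained only across the section, and the second only along it. Mixed coordinates allow us to satisfy the two constraints independently.

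\begin{proof}
The last assertion follows from the equivalence and Lemma~\ref{lem:domain}.
\begin{itemize}
\item ``(a) $\Rightarrow$ (b)''
Take the sections $S=S(\bar x,h)$ of Lemma~\ref{lem:thin} along a sequence $\varepsilon\to0$. We omit the sequence index, and all limits refer to it. By John's theorem \cite{John}, there are $b\in\R^n$, an orthonormal basis $o_1,\dots,o_n$, and $0<a_1\le\dots\le a_n$ such that the linear map $Lw:=\sum_la_lw_lo_l$ satisfies
\[
b+L\mathbb B\subseteq S\subseteq b+nL\mathbb B.
\]
Hence $a_1\le2\varepsilon\to0$ and $a_n\ge1/(2n\varepsilon)\to\infty$. After passing to a subsequence, $o_1\to v$, $o_n\to e$, and there is $d\in\{1,\dots,n-1\}$ such that $a_d/a_1$ is bounded and $a_{d+1}/a_1\to\infty$. The vectors $v$ and $e$ do not depend on the data.

Let $\mathbf x,\mathbf z$ satisfy \eqref{eq:generic}. Put $\xi_i:=\nabla\phi(x_i)$, $t_i:=\ip v{\xi_i}$, and $\tau_i:=\ip e{z_i}$. Fix $\kappa>0$ with $\kappa|t_i|\le\frac1{4n}$ and $\kappa|\tau_i|\le\frac12$ for all $i$. Apply Lemma~\ref{lem:mixed} to $g(w):=G_{\bar x}(b+Lw)/h$ with
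\[
s=(\kappa t_i,0,\dots,0)\in\R^d,\qquad r=(0,\dots,0,\kappa\tau_i)\in\R^{n-d},
\]
and call the resulting point $w^i$. Both $w^i$ and $\nabla g(w^i)$ are bounded along the sequence. The intermediate points are
\[
\eta_i:=b+Lw^i\in\Y^*,
\qquad
y_i:=\nabla\phi^*(\eta_i)=\bar x+h\sum_{l=1}^n\frac{\partial_lg(w^i)}{a_l}\,o_l\in\Y.
\]
We have $\partial_lg(w^i)=0$ for $1<l\le d$ and $a_1/a_l\to0$ for $l>d$. Likewise, $w^i_l=0$ for $d<l<n$ and $a_l/a_n\to0$ for $l\le d$. Therefore
\begin{equation}\label{eq:limits}
\tfrac{a_1}h(y_i-\bar x)\to\kappa t_iv
\qquad\text{and}\qquad
\tfrac1{a_n}(\eta_i-b)\to\kappa\tau_ie.
\end{equation}
In particular, the points $y_i$ are eventually distinct.

For the first step, note that $\ip{\eta_i-b}{y_j-y_i}=h\ip{w^i}{\nabla g(w^j)-\nabla g(w^i)}=O(h)$. Since $a_1\to0$, the first limit in \eqref{eq:limits} yields, for $i\ne j$,
\[
\tfrac{a_1}h\ip{\xi_i+b-\nabla\phi(y_i)}{y_j-y_i}\to\kappa t_i(t_j-t_i)<\tfrac\kappa2t_j^2-\tfrac\kappa2t_i^2.
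\]
Eventually Lemma~\ref{lem:one} applies with $A_i=\{\xi_i\}$ and $c_i=\frac{h\kappa}{2a_1}t_i^2$, and gives $\mathbf x\to_1\mathbf y$.

For the second step, since $a_n\to\infty$, the second limit in \eqref{eq:limits} yields, for $z_i\ne z_j$,
\[
\tfrac1{a_n}\ip{\eta_i-b-\nabla\phi(z_i)}{z_j-z_i}\to\kappa\tau_i(\tau_j-\tau_i)<\tfrac\kappa2\tau_j^2-\tfrac\kappa2\tau_i^2.
\]
Eventually Lemma~\ref{lem:one} applies with $A_i=\{\eta_i\}$, the vector $-b$, and $c_i=\frac{a_n\kappa}2\tau_i^2$, and gives $\mathbf y\to_1\mathbf z$.

\item ``(b) $\Rightarrow$ (c)''
By Lemma~\ref{lem:generic}, $\mathbf x\to_1\mathbf x'$ and $\mathbf z'\to_1\mathbf z$ for all $\mathbf x'$ and $\mathbf z'$ in two nonempty open sets. As $\nabla\phi$ is a homeomorphism, we can choose them so as to satisfy \eqref{eq:generic}.

\item ``(c) $\Rightarrow$ (d)'' Immediate.

\item ``(d) $\Rightarrow$ (a)''
If $\phi$ is round, then \eqref{eq:firm} and \eqref{eq:round} give
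\[
\norm{\hat P_f(\xi')-\hat P_f(\xi)}\le C(1+\norm{\xi'-\xi})\qquad\forall f\in\Gamma,\ \xi,\xi'\in\Y^*.
\]
After at most $m$ steps, the images of a given pair are thus within a fixed distance of each other in dual coordinates. Since $\Y^*$ is unbounded, (d) fails.\qedhere
\end{itemize}
\end{proof}

The number of steps in (b) is optimal, because \eqref{eq:firm} fails on a nonempty open set of data. The next example illustrates the construction and shows that some restriction like \eqref{eq:generic} is needed.

\begin{example}[importance of general position]
Let $\phi(x)=\sum_{l=1}^2(x_l\ln x_l-x_l)$, so that $\nabla\phi$ is the componentwise logarithm. In dual coordinates, consider the assignments
\[
\pm(1,1)\ \mapsto\ \bigl(\pm\tfrac12,\,-6\mp3\bigr)\ \mapsto\ \mp(1,1).
\]
Both satisfy \eqref{eq:firm} strictly, with respective margins $2\sinh\frac12-16\exp(-6)\sinh3>0.6$ and $2\sinh1$. Two proximal steps therefore exchange the points with dual coordinates $\pm(1,1)$.

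They cannot exchange the points with dual coordinates $\pm(1,0)$. Let $\eta^\pm$ be the dual coordinates after the first step. Inequality \eqref{eq:firm} forces $\eta_1^+\ge\eta_1^-$ for the first step, and $\eta_1^+\le\eta_1^--2$ for the second.
\end{example}

In the Euclidean case, the backward--backward iteration $x^{k+1}=P_{f_2}(P_{f_1}(x^k))$ converges whenever it has a fixed point. The choice $z_i=x_{\pi(i)}$ in Theorem~\ref{thm:two} shows that on a proper domain it can follow any finite script.

\begin{corollary}[backward--backward dynamics]
Suppose that $\phi$ is not round. For every $\mathbf x$ in an open dense subset of $\Y^N$ and every self-map $\pi$ of $\{1,\dots,N\}$, there are polyhedral $f_1,f_2$ such that $P_{f_2}\circ P_{f_1}\equiv x_{\pi(i)}$ near $x_i$, for each $i$. In particular, two convex functions can produce any finite collection of attracting cycles with prescribed periods, fixed points included.
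\end{corollary}

\section{Universality for every nonquadratic kernel}\label{sec:universal}

It remains to deal with round kernels, which are $1$-coercive by Lemma~\ref{lem:domain}. We call $\phi$ \emph{quadratic} if it is a polynomial of degree two on $\R^n$. In that case every $P_f$ is nonexpansive for the norm induced by $\nabla^2\phi$.

\subsection{Pulling two points apart}

\begin{lemma}\label{lem:pair}
Suppose that $\phi$ is $1$-coercive and not quadratic, and let $\xi\ne\xi'\in\R^n$. Then $\norm{\hat T(\xi')-\hat T(\xi)}$ is unbounded as $T$ ranges over finite compositions of mappings $P_f$ with $f$ polyhedral.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of all vectors $\pm(\hat T(\xi')-\hat T(\xi))$, the empty composition included. For a function $F$ on $\R^n$, write $\Delta_dF:=F(\cdot+d)-F$. The two-point case of Lemma~\ref{lem:one}, with targets $\nabla\phi^*(\eta)$ and $\nabla\phi^*(\eta+d)$, shows that for all $d,\eta\in\R^n$
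\begin{equation}\label{eq:Omega}
\omega\in\Omega\quad\text{and}\quad\ip{\omega-d}{\Delta_d\nabla\phi^*(\eta)}>0
\qquad\Rightarrow\qquad d\in\Omega.
\end{equation}
By strict monotonicity, the inequality holds for $\omega=\xi'-\xi$, $\eta=0$, and all $d$ near $\omega/2$. Hence $\Omega$ has interior points.

Suppose that $\Omega$ is bounded. Its closed convex hull $K$ is then a convex body with $K=-K$. If $d\notin K$, then \eqref{eq:Omega} gives $\ip{\omega-d}{\Delta_d\nabla\phi^*(\eta)}\le0$ for all $\omega\in K$. By continuity the same holds for $d\in\bdry K$. In terms of the normal cone $N_K$,
\begin{equation}\label{eq:normal}
\Delta_d\nabla\phi^*(\eta)\in N_K(d)\qquad\forall d\in\bdry K,\ \eta\in\R^n.
\end{equation}

The body $K$ is strictly convex. Otherwise, let $d\neq d'$ be relative interior points of a segment in $\bdry K$. All normals at $d$ and $d'$ are orthogonal to $d-d'$. Then \eqref{eq:normal} gives $\ip{\nabla\phi^*(d)-\nabla\phi^*(d')}{d-d'}=0$, against strict monotonicity.

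Now let $d,d'\in\bdry K$ be points with unique outer unit normals $\nu,\nu'$, and suppose that $d'\ne\pm d$. By strict convexity and symmetry, $\nu$ and $\nu'$ are not parallel. By \eqref{eq:normal}, the function $\Delta_{d'}\Delta_d\nabla\phi^*=\Delta_d\Delta_{d'}\nabla\phi^*$ takes its values in $\R\nu\cap\R\nu'=\{0\}$. Points with a unique normal are dense in the boundary of a convex body, and $\bdry K$ has no isolated points. By continuity,
\begin{equation}\label{eq:second}
\Delta_{d'}\Delta_d\nabla\phi^*\equiv0
\end{equation}
for all $d,d'\in\bdry K$.

The set $\bdry K$ generates $\R^n$ as an additive group. Indeed, let $|\cdot|_K$ be the norm with unit ball $K$, and let $0\ne\omega\in K$. On the connected set $\bdry K$, the function $d\mapsto|\omega-d|_K$ takes the values $1\pm|\omega|_K$, hence also the value $1$. Thus $\omega\in\bdry K+\bdry K$.

When one of $d,d'$ is fixed, the values of the other for which \eqref{eq:second} holds form a group. So \eqref{eq:second} extends first to all $d'\in\R^n$, and then to all $d\in\R^n$. This means that the continuous map $\nabla\phi^*-\nabla\phi^*(0)$ is additive, hence linear. Then $\phi^*$ and $\phi$ are quadratic, a contradiction.
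\end{proof}

\subsection{From pairs to finite sets}

To separate many points at once, we place them all on one short segment and stretch it.

\begin{lemma}\label{lem:stretch}
Suppose that $\phi$ is $1$-coercive and not quadratic. For every $N\ge2$ and every unit vector $v$ there is a unit vector $e$ with the following property: $\mathbf x\rightsquigarrow\mathbf z$ whenever $\ip v{\nabla\phi(x_i)}$ and $\ip e{z_i}$ are both strictly increasing in $i=1,\dots,N$.
\end{lemma}

\begin{proof}
Fix $\bar x\in\Y$. For each large integer $k$, cover the unit sphere by $m_k$ sets of diameter at most $1/k$. By Lemma~\ref{lem:pair}, there is a composition $T_k$ of proximal mappings of polyhedral functions such that the curve
\[
\gamma(t):=\nabla\phi\bigl(T_k(\bar x+tv)\bigr),\qquad t\in[0,1/k],
\]
has its endpoints more than $k^{Nm_k}$ apart. Consider the first times at which $\norm{\gamma(t)-\gamma(0)}$ equals $k,k^2,\dots,k^{Nm_k}$. At $N$ of these times, $t_1<\dots<t_N$, the directions of $\gamma(t_i)-\gamma(0)$ lie in a single set of the cover. Put $d_l:=\gamma(t_{l+1})-\gamma(t_l)$. Successive radii have ratio at least $k$, so the directions of $d_1,\dots,d_{N-1}$ are within $O(1/k)$ of that set. Along a subsequence there is thus a unit vector $e$ such that
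\begin{equation}\label{eq:dl}
\norm{d_l}\to\infty\quad\text{and}\quad d_l/\norm{d_l}\to e,\qquad l=1,\dots,N-1.
\end{equation}
Let $\mathbf x,\mathbf z$ be as in the statement, take $k$ large in this subsequence, and set $y_i:=\bar x+t_iv$.

The numbers $p_i:=\ip v{\nabla\phi(x_i)-\nabla\phi(y_i)}$ are strictly increasing, because $y_i\to\bar x$ as $k\to\infty$. Choose $c_i$ with $c_{i+1}-c_i=\frac12(p_i+p_{i+1})(t_{i+1}-t_i)$. Then $p_i(t_j-t_i)<c_j-c_i$ for $i\ne j$, and Lemma~\ref{lem:one} gives $\mathbf x\to_1\mathbf y$.

The map $T_k$ sends $y_i$ to the point with dual coordinates $\gamma(t_i)$. It remains to go from these points to $\mathbf z$. Let $\mu_l:=\frac12(z_l+z_{l+1})$. By \eqref{eq:dl}, there is $\rho>0$, independent of $k$, such that $\ip{d_l}{z_i-\mu_l}$ is at least $\rho\norm{d_l}$ for $i>l$ and at most $-\rho\norm{d_l}$ for $i\le l$. The convex function
\[
F(z):=\ip{\gamma(t_1)}z+\sum_{l=1}^{N-1}\max\{0,\ip{d_l}{z-\mu_l}\}
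\]
therefore has gradient $\gamma(t_i)$ at $z_i$, and for $j\ne i$
\[
F(z_j)-F(z_i)-\ip{\gamma(t_i)}{z_j-z_i}=\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}|\ip{d_l}{z_j-\mu_l}|\ge\rho\min_l\norm{d_l}.
\]
For large $k$ this exceeds $|\ip{\nabla\phi(z_i)}{z_j-z_i}|$. So Lemma~\ref{lem:one} applies with $A_i=\{\gamma(t_i)\}$, $b=0$, and $c_i=F(z_i)$.
\end{proof}

\begin{theorem}[quadratic or universal]\label{thm:universal}
If $\phi$ is not quadratic, then $\mathbf x\rightsquigarrow\mathbf z$ for every $N$, all distinct $x_1,\dots,x_N\in\Y$, and all $z_1,\dots,z_N\in\Y$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two} we may assume that $\phi$ is $1$-coercive, and by adding a point that $N\ge2$. Choose a unit vector $v_1$ for which the numbers $\alpha_i:=\ip{v_1}{\nabla\phi(x_i)}$ are distinct. Let $e_1$ correspond to $v_1$ as in Lemma~\ref{lem:stretch}, pick a unit vector $v_2\perp e_1$, and let $e_2$ correspond to $v_2$. By Lemma~\ref{lem:generic}(ii), there is $\mathbf z'\to_1\mathbf z$ for which the numbers $\beta_i:=\ip{e_2}{z_i'}$ are distinct. Fix $\bar x\in\Y$ and set
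\[
y_i:=\bar x+\delta\beta_iv_2+\delta'\alpha_ie_1,
\]
where $\delta>0$ is so small that $\bar x+\delta\beta_iv_2\in\Y$ for all $i$.

For $\delta'=0$, strict monotonicity shows that the numbers $\ip{v_2}{\nabla\phi(y_i)}$ are distinct and ordered like the $\beta_i$. This remains true for small $\delta'>0$. For such $\delta'$, the numbers $\ip{e_1}{y_i}=\ip{e_1}{\bar x}+\delta'\alpha_i$ are ordered like the $\alpha_i$. Two applications of Lemma~\ref{lem:stretch}, each after relabeling, give $\mathbf x\rightsquigarrow\mathbf y\rightsquigarrow\mathbf z'\to_1\mathbf z$.
\end{proof}

\subsection{Consequences}

\begin{corollary}[no substitute for nonexpansiveness]
Suppose that $\phi$ is not quadratic.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\mathcal R\subseteq\Y^N\times\Y^N$. If $(\mathbf x,(Tx_i)_i)\in\mathcal R$ for all $\mathbf x$ and all finite compositions $T$ of mappings $P_f$, $f\in\Gamma$, then the same holds for every map $T\colon\Y\to\Y$.
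\item If $\Psi\colon\Y\times\Y\to\Rinf$ satisfies $\Psi(P_f(x),P_f(x'))\le\Psi(x,x')$ for all $x,x'\in\Y$ and $f\in\Gamma$, then $\Psi$ is constant off the diagonal.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:universal}, any map agrees on a given finite set with such a composition. This gives (i), and shows that $\Psi(z,z')\le\Psi(x,x')$ for all $z,z'$ whenever $x\ne x'$.
\end{proof}

One further step turns interpolation into approximation.

\begin{corollary}[approximation in measure]
Suppose that $\phi$ is not quadratic. Let $\mu$ be a Borel probability measure on $\Y$, let $F\colon\Y\to\Y$ be Borel, and let $\varepsilon>0$. There are polyhedral $f_1,\dots,f_m$ such that
\[
\mu\bigl\{x:\norm{P_{f_m}\circ\dots\circ P_{f_1}(x)-F(x)}>\varepsilon\bigr\}<\varepsilon.
\]
If $\phi$ is not round, one can take $m=3$.
\end{corollary}

\begin{proof}
Let $\hat\mu$ be the image of $\mu$ under $\nabla\phi$. By Lusin's theorem, $F\circ\nabla\phi^*$ is continuous on a compact set $A\subset\Y^*$ with $\hat\mu(A)>1-\varepsilon$. Take a fine grid of cubes whose faces are $\hat\mu$-null. We obtain finitely many nonempty compact sets $A_i\subseteq A$, lying in distinct open cubes and of total measure greater than $1-\varepsilon$, on each of which $F\circ\nabla\phi^*$ oscillates by at most $\varepsilon/2$.

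Apply Lemma~\ref{lem:generic}(i) with $w_i$ the centers of these cubes. One step then collapses the sets $\nabla\phi^*(A_i)$ to distinct points $x_i$, where $\mathbf x$ may be chosen freely in an open set. Choose $z_i\in\Y$ within $\varepsilon/2$ of a value of $F$ on $\nabla\phi^*(A_i)$, and apply Theorem~\ref{thm:universal}. If $\phi$ is not round, choose $\mathbf x$ and $\mathbf z$ satisfying \eqref{eq:generic} and apply Theorem~\ref{thm:two}(b) instead.
\end{proof}

\begin{remark}[right proximal mappings]
On $\Y\times\Y$ one has $\D(x,y)=\mathrm D_{\phi^*}(\nabla\phi(y),\nabla\phi(x))$. For polyhedral $f$, the right proximal mapping of $f\circ\nabla\phi$ \cite[Sec.~3.4]{TW} is therefore, on $\Y$ and in dual coordinates, the left proximal mapping of $f$ relative to $\phi^*$. When $\Y$ is unbounded, our results thus apply to these right mappings, with $\phi^*$ in place of $\phi$.
\end{remark}

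\begin{remark}[importance of $n\ge2$]
For $n=1$, inequality \eqref{eq:firm} says that $\hat P_f$ is nondecreasing and nonexpansive, whatever the kernel. Both properties pass to compositions.
\end{remark}

\section{What survives composition}\label{sec:volume}

The preceding results cannot extend to uniform approximation on open sets, because proximal and mirror steps do not increase dual volume. In this section, a \emph{proximal step} is a map $\hat P_f$ with $f\in\Gamma$. A \emph{mirror step} is a map $\hat M_f(\xi)=\xi-\nabla f(\nabla\phi^*(\xi))$ with $f$ convex and \Bs, considered on the open subset of $\Y^*$ that it sends into $\Y^*$.

\begin{definition}[entropic kernel]
We call $\phi$ \emph{entropic} if $\phi(x)=\sum_{j=1}^n\theta_j(x_j)$, where each $\theta_j$ is Legendre, is $C^2$ with $\theta_j''>0$ on the interior of its domain, and satisfies $\theta_j''\to\infty$ at some finite endpoint of that domain.
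\end{definition}

Admissible summands include $t\ln t$, $-\ln t$, $t\ln t+(1-t)\ln(1-t)$, $-\sqrt{1-t^2}$, and $-t^p$ with $0<p<1$. For an entropic kernel, $\Y^*$ is a product of unbounded intervals, so it contains a translate of every compact set.

\begin{theorem}[volume is the only obstruction]\label{thm:volume}
Let $B\subset\Y^*$ be a closed ball of positive radius, and let $F\colon B\to\Y^*$ be a $C^\infty$ embedding. Consider the following statements:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ is a uniform limit on $B$ of finite compositions of proximal steps;
\item $F$ is a uniform limit on $B$ of finite compositions of mirror steps;
\item $0<\det\nabla F\le1$ on $B$.
\end{enumerate}
Each of \textup{(a)} and \textup{(b)} implies \textup{(c)}. If $\phi$ is entropic, all three are equivalent.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. It rests on the observation that, near the boundary of the natural domain, one dual coordinate can be displaced by an arbitrary function of the others at almost no cost in convexity.

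\subsection{Shears near the boundary}

We write $x=(x',x_n)\in\R^{n-1}\times\R$, denote by $\nabla'$ the gradient in $x'$, and let $e_n$ be the last coordinate vector.

\begin{lemma}\label{lem:shear}
Let $\phi$ be entropic, $K\subset\R^n$ compact, and $\varepsilon>0$. Let $p\in C^\infty(\R^n)$ satisfy $\partial_np\ge0$. There are $a\in\R^n$ with $K+a\subset\Y^*$ and a convex $f\in C^2(\Y)$ such that
\[
\norm{\nabla f(\nabla\phi^*(\xi+a))-p(\xi)e_n}\le\varepsilon\qquad\forall\xi\in K.
\]
If also $\partial_np\le1$, then $\phi-f$ is convex on $\Y$.
\end{lemma}

\begin{proof}
Assume that $\theta_n''\to\infty$ at the lower endpoint of $\dom\theta_n$; the other case is symmetric. Write $\phi(x)=\psi(x')+\theta_n(x_n)$ and $\Y':=\interior\dom\psi$. Fix $a'$ such that $K+a\subset\Y^*$ for $a=(a',-t)$ and all large $t$. Define
\[
p_0(x',\zeta):=p(\nabla\psi(x')-a',\zeta),
\qquad
Z:=\{(\nabla\psi^*(\xi'+a'),\xi_n):\xi\in K\}\subset\Y'\times\R.
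\]

We first localize the dependence of $p_0$ on $x'$. Let $M>0$ bound $|p_0|$ and $|\zeta|$ on $Z$, and let $\rho_\pm(\zeta)$ be the projection of $\zeta\pm2M$ onto $[-M,M]$. Let $\chi\colon\R^{n-1}\to[0,1]$ be continuous, compactly supported in $\Y'$, and equal to $1$ at the points $x'$ occurring in $Z$. The function
\[
\max\bigl\{\rho_-(\zeta),\,\min\{\rho_+(\zeta),\,\chi(x')p_0(x',\zeta)\}\bigr\}
\]
agrees with $p_0$ on $Z$. It does not depend on $x'$ where $|\zeta|\ge3M$ or $\chi=0$. It is nondecreasing in $\zeta$, and $1$-Lipschitz in $\zeta$ if $\partial_np\le1$. Given $\delta\in(0,\frac12)$, mollification yields $Q\in C^\infty(\R^n)$ with these last two properties, such that $|Q-p_0|\le\delta$ on $Z$ and $\nabla'Q$ is supported in $Z'\times[-4M,4M]$ for a compact set $Z'\subset\Y'$.

Let $I_t:=\{s:|\theta_n'(s)+t|\le4M\}$. As $t\to\infty$, this interval shrinks to the lower endpoint of $\dom\theta_n$. Hence its length $|I_t|$ tends to $0$, and $\inf_{I_t}\theta_n''\to\infty$. With $s_t\in I_t$, define $W\in C^2(\Y)$ by
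\[
W(x):=\int_{s_t}^{x_n}Q\bigl(x',\theta_n'(s)+t\bigr)\,ds.
\]
Then $\partial_nW=Q(x',\theta_n'(x_n)+t)$. The first and second derivatives of $W$ in $x'$ are $O(|I_t|)$ and vanish unless $x'\in Z'$. The mixed derivatives $\partial_n\nabla'W$ are bounded independently of $t$ and vanish outside $Z'\times I_t$. Write
\[
\nabla^2W=E+(\partial_\zeta Q)\,\theta_n''(x_n)\,e_ne_n^\top.
\]
Since $\nabla^2\psi$ is uniformly positive definite on $Z'$, the preceding bounds show that $(\nabla^2\phi)^{-1/2}E(\nabla^2\phi)^{-1/2}\to0$ uniformly on $\Y$. So for large $t$ we have $-\delta\nabla^2\phi\preceq E\preceq\delta\nabla^2\phi$ and $\norm{\nabla'W}\le\delta$ on $\Y$.

Fix such a $t$ and set $f:=\delta(\phi-\ip a\cdot)+(1-2\delta)W$. Then $\nabla^2f\succeq0$. If $\partial_\zeta Q\le1$, also $\nabla^2f\preceq2\delta\nabla^2\phi+(1-2\delta)\nabla^2\phi=\nabla^2\phi$. At $x=\nabla\phi^*(\xi+a)$ with $\xi\in K$,
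\[
\nabla f(x)=\delta\xi+(1-2\delta)\bigl(\nabla'W(x),\,Q(x',\xi_n)\bigr).
\]
This is within $\delta(\norm\xi+2+2M)$ of $p(\xi)e_n$, so it suffices to take $\delta$ small.
\end{proof}

For the rest of this subsection, let $\phi$ be entropic and fix one of the two kinds of steps. Call a continuous map $F\colon\R^n\to\R^n$ \emph{attainable} if for every compact $K$ and $\varepsilon>0$ there are $a,b\in\R^n$ and a finite composition $T$ of steps, defined on $K+a\subset\Y^*$, such that
\[
\norm{T(\xi+a)-b-F(\xi)}\le\varepsilon\qquad\forall\xi\in K.
\]
The translations in this definition are harmless. If $A$ and $A-c$ are compact subsets of $\Y^*$, then $\xi\mapsto\xi-c$ agrees on $A$ with the mirror step of $\ip c\cdot$, and with the proximal step of $\max\{\ip c\cdot,-M\}$ for large $M$. Inserting such a step between two approximations shows that attainable maps are closed under composition. They are also closed under locally uniform limits.

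\begin{lemma}\label{lem:attain}
The following maps are attainable:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every map $R$ that replaces one coordinate $\xi_j$ by $r(\xi)$, where $r\in C^\infty(\R^n)$ and $c\le\partial_jr\le1$ for some $c>0$;
\item every $C^\infty$ diffeomorphism $V$ of $\R^n$ with $\det\nabla V\equiv1$.
\end{enumerate}
\end{lemma}

\begin{proof}~
\begin{itemize}
\item ``(i)''
We may take $j=n$. Given a compact set $K$, we use Lemma~\ref{lem:shear} on $K':=K\cup(R(K)+\mathbb B)$. For mirror steps, take $p(\xi)=\xi_n-r(\xi)$. Then $\hat M_f(\xi+a)$ is within $\varepsilon$ of $R(\xi)+a$ for $\xi\in K$.

For proximal steps, write the inverse of the diffeomorphism $R$ as $R^{-1}(\eta)=\eta+p(\eta)e_n$, where $\partial_np\ge0$. Take the corresponding $f$, and add the indicator of a compact box in $\Y$ whose interior contains $\nabla\phi^*(K'+a)$, so that $f\in\Gamma$. Put $H(\eta):=\eta+\nabla f(\nabla\phi^*(\eta+a))$ for $\eta\in K'$. Given $\varepsilon'\in(0,1)$, for small $\varepsilon$ we have $\norm{R(H(\eta))-\eta}\le\varepsilon'$ on $K'$. For $\xi\in K$, the map $\eta\mapsto\eta-R(H(\eta))+R(\xi)$ then sends $R(\xi)+\varepsilon'\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $\eta$, at which $H(\eta)=\xi$. By \eqref{eq:opt}, $\hat P_f(\xi+a)=\eta+a$, which is within $\varepsilon'$ of $R(\xi)+a$.

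\item ``(ii)''
This is the classical argument of generation by shears \cite{And,Tur}. By (i), we may add to any coordinate a smooth function of the others. Translations and elementary matrices are thus attainable, and so is all of $\mathrm{SL}_n(\R)$. Conjugating by rotations, we attain the flow $\xi\mapsto\xi+\tau s(\ip k\xi)w$ of every \emph{shear field} $s(\ip k\xi)w$, where $s$ is smooth and $w\perp k$.

A smooth divergence-free field on $\R^n$ has components $\sum_j\partial_j\Lambda_{ij}$ for a smooth skew-symmetric matrix field $\Lambda$, by the Poincar\'e lemma. On any ball, $\Lambda$ is a $C^1$ limit of finite sums of terms $\Lambda_0\cos(\ip k\xi+c)$ with $\Lambda_0$ constant and skew-symmetric. Such a term produces the shear field $-\sin(\ip k\xi+c)\Lambda_0k$. So on any ball the field is a uniform limit of finite sums of shear fields.

We may assume that $V(0)=0$. The maps $V_\tau(\xi):=V(\tau\xi)/\tau$ form a smooth path of volume-preserving diffeomorphisms from $V_0=\nabla V(0)\in\mathrm{SL}_n(\R)$ to $V$. Its velocity field $(\partial_\tau V_\tau)\circ V_\tau^{-1}$ is smooth and divergence-free. Given a compact set $K$, take a ball whose interior contains all the sets $V_\tau(K)$, $\tau\in[0,1]$. On this ball, approximate the velocity field uniformly by one that is piecewise constant in $\tau$, each piece being a finite sum of shear fields. By Gr\"onwall's inequality, the resulting time-one map approximates $V\circ V_0^{-1}$ on $V_0(K)$. By the Lie--Trotter product formula, it is a locally uniform limit of compositions of flows of shear fields, hence attainable.\qedhere
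\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}\label{sec:proof}

We use the following form of Palais' disc theorem.

\begin{fact}[{\cite{Pal}, \cite[Chap.~8, Thm.~3.1]{Hir}}]\label{fact:palais}
An orientation-preserving $C^\infty$ embedding of a closed $n$-dimensional ball of $\R^n$ into $\R^n$ extends to a $C^\infty$ diffeomorphism of $\R^n$ that is the identity outside a compact set.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]~
\begin{itemize}
\item ``(a) or (b) $\Rightarrow$ (c)''
Each step has the form $\nabla g\circ\nabla(g+f)^*$, with $g=\phi$ for a proximal step and $g=\phi-f$ for a mirror step. Here $f$ and $g$ are extended by $\infty$ outside $\Y$ and replaced by their lsc hulls. In both cases $g$ is differentiable on $\Y$, and $(g+f)^*$ is differentiable on $\Y^*$ with gradient in $\Y$.

Write $f$ and $g$ as increasing limits of finite maxima of affine functions. Mollify the $k$-th approximants with uniform error at most $1/k$, and add $\norm\cdot^2/k$ to that of $g$. This gives smooth convex functions $f_k$ and smooth strongly convex functions $g_k$ such that $g_k\to g$ on $\Y$ and $g_k+f_k$ epi-converges to $g+f$. Then $(g_k+f_k)^*\to(g+f)^*$ on $\Y^*$ \cite[Thm.~11.34 and 7.17]{RW}. On these open sets the gradients converge locally uniformly \cite[Thm.~25.7]{Roc}. The step is thus a locally uniform limit of the diffeomorphisms $\nabla g_k\circ\nabla(g_k+f_k)^*$ of $\R^n$, whose Jacobian determinants are
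\[
\frac{\det\nabla^2g_k}{\det(\nabla^2g_k+\nabla^2f_k)}\in(0,1].
\]
Consequently, $F$ is a uniform limit on $B$ of diffeomorphisms $T_k$ with $0<\det\nabla T_k\le1$.

Let $B_1\subset\interior B_2$ be closed balls in $B$. The set $F(B_1)$ is at positive distance from $F(\bdry B_2)$. For large $k$ and all $\zeta\in F(B_1)$, the Brouwer degrees of $T_k$ and $F$ on $B_2$ at $\zeta$ therefore agree. The former is $0$ or $1$, and the latter is the sign of $\det\nabla F$. Hence $\det\nabla F>0$ and $F(B_1)\subseteq T_k(B_2)$, so that $\int_{B_1}\det\nabla F\le\operatorname{vol}B_2$. Since the balls are arbitrary, $\det\nabla F\le1$.

\item ``(c) $\Rightarrow$ (a) and (b)''
Let $\phi$ be entropic. Extend $F$ as in Fact~\ref{fact:palais}, and put $J:=\det\nabla F$, which is bounded away from zero on $\R^n$. With $\bar\xi$ the center of $B$, define
\[
R(\xi):=\Bigl(\xi',\ \int_{\bar\xi_n}^{\xi_n}J(\xi',s)\,ds\Bigr).
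\]
This is a diffeomorphism of $\R^n$ with Jacobian determinant $J$. So $V:=F\circ R^{-1}$ is attainable by Lemma~\ref{lem:attain}(ii).

Let $R_1$ be defined like $R$, with $\min\{J,1\}$ in place of $J$. Mollifying this integrand and using Lemma~\ref{lem:attain}(i), we see that $R_1$ is attainable. For $\xi\in B$ the segment of integration lies in $B$, where $J\le1$. Thus $R_1=R$ on $B$, and $F$ agrees on $B$ with the attainable map $V\circ R_1$. Since $B$ and $F(B)$ are compact in $\Y^*$, one translation step at each end removes the vectors $a$ and $b$ in the definition of attainability.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

On finite sets, convexity of the underlying functions constrains compositions of Bregman proximal mappings only when the kernel is quadratic. When the natural domain has a boundary, the constraint disappears for generic data as early as the second step. A convergence theory for such compositions must therefore use more than inequalities between finitely many points and their images, for instance a common fixed point or a joint variational structure. For entropic kernels and smooth embeddings, the inequality $0<\det\nabla F\le1$ is all that compositions retain from the Euclidean theory.

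Some questions remain. We have not treated globally Lipschitz kernels, for which points cannot be pulled far apart in dual coordinates. We do not know whether four steps can be reduced to three in Theorem~\ref{thm:two}(c), and our proofs do not bound the slopes of the interpolating functions. Finally, it would be interesting to identify all kernels, the matrix entropies in particular, for which the three statements of Theorem~\ref{thm:volume} are equivalent.

\begin{thebibliography}{99}\small

\bibitem{And} E.~Anders\'en. Volume-preserving automorphisms of $\mathbb C^n$. \emph{Complex Variables Theory Appl.}, 14:223--235, 1990.

\bibitem{AFKT} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{BH} J.-B.~Baillon and G.~Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel J. Math.}, 26:137--150, 1977.

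\bibitem{BN} O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem{BBT} H.~H.~Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Math. Oper. Res.}, 42(2):330--348, 2017.

\bibitem{BBC} H.~H.~Bauschke, J.~M.~Borwein, and P.~L.~Combettes. Bregman monotone optimization algorithms. \emph{SIAM J. Control Optim.}, 42(2):596--636, 2003.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BCN} H.~H.~Bauschke, P.~L.~Combettes, and D.~Noll. Joint minimization with alternating Bregman proximity operators. \emph{Pac. J. Optim.}, 2(3):401--424, 2006.

\bibitem{Caf} L.~A.~Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.}, 131(1):135--150, 1990.

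\bibitem{CP} Y.~K.~Cheung and G.~Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. In \emph{Conference on Learning Theory}, 2019.

\bibitem{CLT} C.~Cuchiero, M.~Larsson, and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.}, 2(3):901--919, 2020.

\bibitem{Hir} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

\bibitem{KM} L.~V.~Kovalev and D.~Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. \emph{Illinois J. Math.}, 49(4):1039--1060, 2005.

\bibitem{LFN} H.~Lu, R.~M.~Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28(1):333--354, 2018.

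\bibitem{MRS} V.~Mart\'in-M\'arquez, S.~Reich, and S.~Sabach. Bregman strongly nonexpansive operators in reflexive Banach spaces. \emph{J. Math. Anal. Appl.}, 400(2):597--614, 2013.

\bibitem{Pal} R.~S.~Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.}, 11:274--277, 1960.

\bibitem{Reich} S.~Reich. A weak convergence theorem for the alternating method with Bregman distances. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, pages 313--318. Marcel Dekker, 1996.

\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{TW} A.~Themelis and Z.~Wang. On the natural domain of Bregman operators. arXiv:2506.00465, 2025.

\bibitem{Tur} D.~Turaev. Maps close to identity and universal maps in the Newhouse domain. \emph{Comm. Math. Phys.}, 335:1235--1277, 2015.

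\bibitem{VSSK} S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg, and T.~Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

\end{thebibliography}

\end{document}
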